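\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[prop]{Remark}
\newcommand{\Pz}{\mathrm{P}_{0}}
\newcommand{\Ez}{\mathrm{E}_{0}}

\begin{document}

\title{Run length bounds for $p$-value charts via a weighted count of alarms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the control chart that signals whenever a $p$-value is at most $\alpha$. Nguyen and Wang (2026) showed that its expected time to the $k$th false alarm ($k$-ARL) is at least $(1+k\alpha^{-1})/2$ when the $p$-values are super-uniform, and at least $k\alpha^{-1}$ when they are conditionally super-uniform. We deduce both results, including the finer form of the first, from one identity that counts the first $k$ alarms with weights. Each bound is a single substitution, and no tail estimates or martingales are needed. A third substitution raises the first bound to $k(1+\alpha^{-1})/2$ and gives the exact worst-case $k$-ARL for every $k$ and $\alpha$.
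\end{abstract}

\section{Introduction}

In statistical process control, a chart of the type due to \citet{Shewhart1931} tests at each time point whether a process is in control (IC). When the tests are reported as $p$-values $(P_t)_t$, as in \citet{Li2013}, the chart signals whenever $P_t\le\alpha$. Its protection against false alarms is measured by the average run length (ARL), which is the mean time of the first false alarm, or more generally by the $k$-ARL, which is the mean time of the $k$th.

The central result of \citet[Props.~1--4]{NguyenWang2026} bounds these quantities from below without a model for the process. It is proved there by three arguments. For super-uniform $p$-values, the authors estimate the run length distribution at every horizon, by the union bound or Markov's inequality, and sum the estimates. For conditionally super-uniform $p$-values, they use a geometric recursion when $k=1$. For general $k$, they construct a supermartingale, apply optional stopping at truncated times, and pass to the limit, remarking that they know of no elementary proof.

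Related arguments appear elsewhere. Summation of tail estimates is used by \citet[Lem.~4]{Debowski2023} for the $k$th visit of a stationary process to a set, and by \citet[Eq.~7]{Ramdas2026b} for a first alarm, where the resulting sum is noted to be sharp. The conditional bound also follows from the theory of e-detectors \citep[Thm.~2.4]{Shin2024}, once the rescaled alarm count is shown to be one; see \citet[App.~F]{Ramdas2026a} regarding repeated alarms. The shortest route to the conditional bound that we know is the indicator proof of Wald's equation \citep{Wald1944,Wolfowitz1947}, which \citet[Sec.~4]{Ramdas2026b} applies to sums of associated $e$-values. Even with this shortcut, the marginal and conditional bounds rest on separate arguments.

Here we show that one argument suffices. If deterministic weights are inserted into the count behind Wald's equation, then a triangular weight gives the marginal bound and a constant weight gives the conditional bound. The constant case is the classical calculation, which we claim neither to have found nor to have shortened. The simplification is that its first line also yields the marginal bound, with the exact constants, so that the analysis of the run length distribution can be dropped. A staircase weight then gives the best possible marginal bound, which to our knowledge is new for $k\ge2$.

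Section~2 gives the identity and the bounds. Section~3 presents a chart that attains the worst case, and Section~4 concludes. The three substitutions are carried out in the Appendix.

\section{Main results}

\subsection{Technical setup}

Let $(P_t)_{t\in\mathbb{N}}$, with $\mathbb{N}=\{1,2,\dots\}$, be $[0,1]$-valued random variables on $(\Omega,\mathfrak{A},\Pz)$. Here $\Pz$ is any probability measure under which the process is IC at all times, and $\Ez$ is its expectation. Fix $\alpha\in(0,1]$ and $k\in\mathbb{N}$, and write $[a]_+=\max\{a,0\}$.

The $j$th alarm time $R_j$ is the $j$th smallest element of $\{t\in\mathbb{N}:P_t\le\alpha\}$, with $R_j=\infty$ if there is no such element. The $k$-ARL is $\Ez R_k$, and the ARL is $\Ez R_1$. The super-uniformity condition is
\begin{equation}
\Pz(P_t\le\alpha)\le\alpha,\quad\text{for each }t\in\mathbb{N}.\label{eq:su}
\end{equation}
Given a filtration $(\mathcal{F}_t)_{t\ge0}$ to which $(P_t)_t$ is adapted, the conditional version is
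\begin{equation}
\Pz(P_t\le\alpha\mid\mathcal{F}_{t-1})\le\alpha\ \text{ a.s.},\quad\text{for each }t\in\mathbb{N}.\label{eq:csu}
\end{equation}
We need these conditions only at the level $\alpha$ that is charted, and we assume nothing further about dependence.

\subsection{Controlling the ARL and the $k$-ARL}

Every lower bound is trivial if $\Ez R_k=\infty$, so in the derivations we take $\Ez R_k<\infty$. Then, almost surely, the $k$ distinct times $R_1,\dots,R_k$ are exactly those $t$ for which $P_t\le\alpha$ and $R_k\ge t$. Sum any weight $w:\mathbb{N}\to[0,\infty)$ over these times and take expectations. Since all terms are nonnegative, we obtain
\begin{equation}
\Ez\sum_{j=1}^{k}w(R_j)=\sum_{t=1}^{\infty}w(t)\,\Pz(P_t\le\alpha,\ R_k\ge t).\label{eq:count}
\end{equation}
The triangular weight $w(t)=[\nu+1-t]_+$ gives the first result.

\begin{prop}[\citealp{NguyenWang2026}, Props.~1 and 3]\label{prop:marginal}
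Under (\ref{eq:su}), with $\nu=\lfloor k/\alpha\rfloor$,
\[
\Ez R_k\ge(\nu+1)\left(1-\frac{\alpha\nu}{2k}\right)\ge\frac{k}{2\alpha}+\frac12.
\]
\end{prop}

\begin{proof}
See the Appendix for this proof and the two that follow.
\end{proof}

The constant weight $w(t)=1$ gives the second.

\begin{prop}[\citealp{NguyenWang2026}, Props.~2 and 4]\label{prop:conditional}
Under (\ref{eq:csu}),
\[
\Ez R_k\ge\frac{k}{\alpha}.
\]
\end{prop}

The ARL bounds are the case $k=1$ and need no separate treatment. The use of a positive part to avoid dependence assumptions goes back at least to \citet{LaiRobbins1976}, who bound expected maxima through $\max_i X_i\le c+\sum_i[X_i-c]_+$. In (\ref{eq:count}), it does in one step the work of applying Markov's inequality at each horizon and summing.

\subsection{The worst-case $k$-ARL}

The proof of Proposition~\ref{prop:marginal} bounds each $R_j$ by $R_k$, as though all $k$ alarms could occur at once. A weight that is constant on blocks of $k$ time points takes account of the fact that they cannot.

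\begin{prop}\label{prop:sharp}
Under (\ref{eq:su}), with $n=\lfloor1/\alpha\rfloor$,
\[
\Ez R_k\ge k(n+1)\left(1-\frac{\alpha n}{2}\right)\ge\frac{k}{2\alpha}+\frac{k}{2}.
\]
For $k\ge2$, the last expression strictly exceeds both bounds of Proposition~\ref{prop:marginal}.
\end{prop}

Propositions~\ref{prop:marginal} and \ref{prop:conditional} do not depend on this refinement. We next show that its first inequality cannot be improved for any $k$ or $\alpha$.

\section{Example applications}

\subsection{An extremal chart}

The following rotation is in the spirit of the maximally dependent sequences of \citet{LaiRobbins1976}, with each value repeated $k$ times. Let $U$ be uniform on $[0,1)$ and set
\[
P_t=(U-m\alpha)\bmod1,\quad\text{for }mk<t\le(m+1)k\text{ and }m=0,1,\dots.
\]
Each $P_t$ is exactly uniform, so (\ref{eq:su}) holds at every level. Let $M=\lfloor U/\alpha\rfloor\le n$. Throughout the block $m=M$ we have $P_t=U-M\alpha<\alpha$, and hence $R_k\le k(M+1)$. Therefore
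\[
\Ez R_k\le k\sum_{m=0}^{n}\Pz(M\ge m)=k\sum_{m=0}^{n}(1-m\alpha)=k(n+1)\left(1-\frac{\alpha n}{2}\right),
\]
and Proposition~\ref{prop:sharp} forces equality. The worst-case $k$-ARL is thus exactly $k$ times the worst-case ARL.

\begin{rem}
\citet{NguyenWang2026} leave adaptedness implicit in the statements of their conditional bounds and use it in both proofs. It cannot be omitted. The chart above satisfies the inequality in (\ref{eq:csu}) for the trivial filtration, yet for $k=1$ and $\alpha=1/2$ its ARL is $3/2<1/\alpha$.
\end{rem}

\subsection{Calibration}

By Proposition~\ref{prop:sharp}, a target $k$-ARL of $L\ge k$ is met under (\ref{eq:su}) whenever $\alpha\le k/(2L-k)$. Table~\ref{tab:bounds} evaluates the bounds at some of the settings used by \citet{NguyenWang2026}. It shows that their marginal bound, although not attained for $k\ge2$, is close to the worst case.

\begin{table}[ht]
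\caption{Lower bounds on the $k$-ARL.}\label{tab:bounds}
\centering
\begin{tabular}{ccccc}
\hline
$\alpha$ & $k$ & Prop.~\ref{prop:marginal} (marginal) & Prop.~\ref{prop:sharp} (marginal, attained) & Prop.~\ref{prop:conditional} (conditional)\\
\hline
0.05 & 1 & 10.5 & 10.5 & 20\\
0.1 & 5 & 25.5 & 27.5 & 50\\
0.05 & 5 & 50.5 & 52.5 & 100\\
0.01 & 5 & 250.5 & 252.5 & 500\\
\hline
\end{tabular}
\end{table}

\section{Concluding remarks}

We have derived the four run length bounds of \citet{NguyenWang2026} from the identity (\ref{eq:count}). The two validity assumptions enter at the same place: the probability on its right-hand side is at most $\alpha$ under (\ref{eq:su}), and at most $\alpha\Pz(R_k\ge t)$ under (\ref{eq:csu}). The only limiting operation is the exchange of an expectation with a nonnegative series.

The same identity determines the worst-case $k$-ARL under arbitrary dependence. Our extremal chart has its blocks aligned with the start of monitoring, and it would be of interest to find the corresponding worst case among stationary sequences when $k\ge2$.

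\section*{Appendix}

\subsection*{Proofs of technical results}

\subsubsection*{Proof of Proposition \ref{prop:marginal}}

Take $w(t)=[\nu+1-t]_+$. Since $w(R_j)\ge\nu+1-R_k$ for $j\le k$, (\ref{eq:count}) and (\ref{eq:su}) give
\[
k(\nu+1-\Ez R_k)\le\alpha\sum_{t=1}^{\infty}w(t)=\frac{\alpha\nu(\nu+1)}{2},
\]
which is the first inequality. The second is the same algebraic step as in \citet{NguyenWang2026}: with $u=k/\alpha\in[\nu,\nu+1)$,
\begin{equation}
(\nu+1)\left(1-\frac{\nu}{2u}\right)-\frac{u+1}{2}=\frac{(u-\nu)(\nu+1-u)}{2u}\ge0.\label{eq:algebra}
\end{equation}

\subsubsection*{Proof of Proposition \ref{prop:conditional}}

Take $w(t)=1$. The event $\{R_k\ge t\}$ says that fewer than $k$ alarms occur before time $t$, so it lies in $\mathcal{F}_{t-1}$. Thus (\ref{eq:count}) and (\ref{eq:csu}) give
\[
k=\sum_{t=1}^{\infty}\Pz(P_t\le\alpha,\ R_k\ge t)\le\alpha\sum_{t=1}^{\infty}\Pz(R_k\ge t)=\alpha\,\Ez R_k.
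\]

\subsubsection*{Proof of Proposition \ref{prop:sharp}}

Take $w(t)=[n+1-\lceil t/k\rceil]_+$. The alarm times are distinct integers, so $R_{k-i}\le R_k-i$ for $0\le i<k$, and
\[
\sum_{j=1}^{k}\left\lceil\frac{R_j}{k}\right\rceil\le\sum_{i=0}^{k-1}\left\lceil\frac{R_k-i}{k}\right\rceil=R_k.
\]
The equality is Hermite's identity: if $R_k=qk+s$ with $0\le s<k$, then $s$ of the terms equal $q+1$ and the rest equal $q$. Hence $\sum_{j=1}^{k}w(R_j)\ge k(n+1)-R_k$, and (\ref{eq:count}) and (\ref{eq:su}) give
\[
k(n+1)-\Ez R_k\le\alpha\sum_{t=1}^{\infty}w(t)=\frac{\alpha kn(n+1)}{2},
\]
which is the first inequality. The second follows from (\ref{eq:algebra}) with $(u,\nu)$ replaced by $(1/\alpha,n)$.

Finally, the difference in (\ref{eq:algebra}) is at most $1/(8u)\le1/8$. Both bounds of Proposition~\ref{prop:marginal} are therefore at most $k/(2\alpha)+5/8$, which is less than $k/(2\alpha)+k/2$ when $k\ge2$.

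\end{document}
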